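# The Price of Height in Skip List Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A skip list network is determined by the heights of its nodes. Dallot, Caldeira, Pourdamghani, Goussevskaia and Schmid compute the best such network for a pairwise demand, with and without a cap $H$ on the heights. They use the capped optimum as the prediction of a learning-augmented overlay. We ask how much the cap can cost.

Let $\kappa$ be the least integer with $\binom{H+\kappa}{\kappa}\ge n$. We prove that the cap costs a factor of at most $2\kappa-1$, and that this is tight up to an additive $8$ for every $H\ge\ln n$. For polynomial caps, the worst-case factor tends to a staircase of odd integers: it is $3$ from height $\sqrt{2n}$ up to $o(n)$, and then $5,7,\dots$ as the cap falls. We also determine the price of replacing one cap by a smaller one.

The same staircase governs learning-augmented overlays that compete with the uncapped optimum. An algorithm that uses predictions only to break ties is $(2k-1)$-consistent and $(2k-1)n^{1/k}$-robust. For fixed $k$ and $\varepsilon$, every $(2k+1-\varepsilon)$-consistent algorithm has robustness $\Omega(n^{1/k})$.

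## 1 Introduction

In a skip list network [2], the nodes stand on a line, and two nodes are linked when all nodes between them are lower than both. Messages move greedily towards their destination. A good choice of heights brings frequently communicating pairs within a few hops of each other.

Dallot et al. [7] give an $O(n^3)$ dynamic program for the best heights. To control degrees, they also optimize under a height cap. Their overlay LASLiN accepts predicted heights of at most $\lceil\ln n\rceil$, so it builds on the capped optimum. The two optima are close in their experiments, but they give no bound on the ratio.

For search trees, a logarithmic height cap costs only a constant factor [5]. We show that pairwise demands behave differently, and we determine by how much.

### 1.1 Our Setup

**Network and Demand.** We use the model of [7]. The order of the nodes is fixed, and a demand matrix gives the traffic between each pair. The cost of a network is its traffic-weighted number of hops.

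**Height Caps.** The *price* of a cap is the largest ratio, over all demands, between the best cost under the cap and the best cost without it.

**Consistency and Robustness.** A learning-augmented algorithm chooses heights from untrusted predictions. Its consistency and robustness are its cost ratios under the best and the worst predictions. Both depend on the height allowed to the benchmark, so we make that height explicit.

### 1.2 Contributions

Our first contribution is the price of height (Theorem 1). Some of its values are as follows.

| Height cap $H$ | Price |
|---|---|
| $\sqrt{2n}\le H=o(n)$ | $3-o(1)$ |
| $(6n)^{1/3}\le H=o(\sqrt n)$ | $5-o(1)$ |
| $(k!\,n)^{1/k}\le H=o(n^{1/(k-1)})$, fixed $k\ge2$ | $2k-1-o(1)$ |
| $H=\lceil\ln n\rceil$ | $(1.08\ldots+o(1))\ln n$ |

The upper bound holds for all pairs simultaneously. The lower bound uses a demand whose optimal network has maximum degree $3$, so the loss is not caused by forbidding large degrees.

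Theorem 2 extends this to two caps. Lowering the cap from $G$ to $H$ costs about $2\lceil\xi\rceil-1$, where
$$\xi=\frac{\log(G/\log n)}{\log(H/\log n)}.$$

Our second contribution is a way to simulate any network, with stretch $2k-1$, by breaking the ties of an *arbitrary* skip list with $k$ levels. It gives a $(2k-1)$-approximation of the uncapped optimum in time $O(n^{1+2/k}+kM)$, for a demand with $M$ nonzero entries (Theorem 3). The exact algorithm of [7] takes cubic time.

Our third contribution is the optimal trade-off between consistency and robustness (Theorems 4–6). Our algorithm reverses the design of LASLiN: the integer part of a height is random, and the predictions supply the fractional part.

These bounds also delimit the guarantee of [7]. The consistency proof there compares LASLiN with a network of height at most $\lceil\ln n\rceil$. That guarantee cannot extend to the uncapped optimum, against which every $O(\log^2 n)$-robust algorithm has consistency at least $(2-o(1))\log n/\log\log n$.

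## 2 Model and Metrics

The nodes are $[n]=\{1,\dots,n\}$, with $n\ge2$. We write $\log$ for the binary logarithm.

**Definition 1 (Network).** A network is a function $h:[n]\to\mathbb R$. Nodes $u<v$ form an edge if $h_x<\min(h_u,h_v)$ for all $u<x<v$. We identify this edge with the interval $[u,v]$. The network has *height at most $H$* if its values lie in $[H]$.

**Definition 2 (Route and Cost).** A message always moves to the neighbor closest to its destination among those that do not overshoot it. Let $d_h(u,v)$ be the number of hops from $u$ to $v$. A demand $W$ is a nonzero, nonnegative matrix with zero diagonal, and
$$\mathrm{Cost}(h,W)=\sum_{u,v}W(u,v)\,d_h(u,v).$$
We write $\mathrm{OPT}_H(W)$ for the least cost at height at most $H$. Only the order of the heights matters, so $\mathrm{OPT}_n$ is the uncapped optimum.

**Definition 3 (Price of Height).** For $H\le G\le n$, let
$$\rho(n,G,H)=\sup_W\frac{\mathrm{OPT}_H(W)}{\mathrm{OPT}_G(W)},\qquad \rho(n,H)=\rho(n,n,H).$$

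**Definition 4 (Consistency and Robustness).** An algorithm maps predictions to a random network. Against $\mathrm{OPT}_G$, it is

- *$\alpha$-consistent* if, for every $W$, some predictions give expected cost at most $\alpha\,\mathrm{OPT}_G(W)$;
- *$\beta$-robust* if, for every $W$, all predictions give expected cost at most $\beta\,\mathrm{OPT}_G(W)$.

**Definition 5 (Stretch).** A network $h'$ has *stretch $t$ over $h$* if $d_{h'}(u,v)\le t$ for every edge $[u,v]$ of $h$.

Call $x\in[u,v]$ *exposed* in $[u,v]$ if $h_x$ is a maximum of $h$ on $[u,x]$ or on $[x,v]$. The following description of routes is essentially in [7].

**Lemma 1.** *The route between $u<v$, in either direction, visits exactly the exposed nodes. It is a shortest monotone path.*

*Proof.* No edge inside $[u,v]$ passes over an exposed node, so every monotone path visits all of them.

Let $x<y$ be consecutive exposed nodes, and let $z$ be a highest node strictly between them, if there is one. Suppose $h_z\ge h_x$. If $h_x$ is a maximum on $[u,x]$, then $h_z$ is a maximum on $[u,z]$. If $h_x$ is a maximum on $[x,v]$, then $h_z$ is a maximum on $[z,v]$. In both cases $z$ is exposed, a contradiction. Hence $h_z<h_x$, and symmetrically $h_z<h_y$. So $[x,y]$ is an edge, and greedy routing takes it. ∎

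We use three consequences throughout.

- For $u<v<w$ we have $d_h(u,w)\le d_h(u,v)+d_h(v,w)$. Hence stretch $t$ implies $d_{h'}\le t\,d_h$ for all pairs.
- Let $X$ be a set of nodes that are higher than all other nodes in $[\min X,\max X]$. The routes between nodes of $X$ are then those of the network on $X$ alone.
- The edges are *non-crossing*: no two edges $[u,v]$ and $[u',v']$ satisfy $u<u'<v<v'$. Otherwise $h_{u'}<h_v<h_{u'}$.

## 3 Optimum Static Networks of Bounded Height

We first flatten an arbitrary network. We then construct demands that resist flattening, and compare the two bounds.

### 3.1 Flattening a Network

**Lemma 2.** *Let $a\ge1$, and let $F$ be a non-crossing family of intervals in $[l,r]$.*

*(A) Suppose $j\ge0$ and $r-l\le\binom{j+a}{a}$. The nodes strictly between $l$ and $r$ can be given heights in $[j]$ so that the following holds whenever $h_l,h_r>j$. Every member of $F$ is routed in at most $2a-1$ hops, and every member with endpoint $l$ or $r$ in at most $a$ hops.*

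*(B) Suppose $j\ge1$ and $r-l<\binom{j+a}{a}$. These nodes can be given heights in $[j]$ so that the following holds whenever $h_l,h_r\ge j$. Every member of $F$ is routed in at most $2a-1$ hops, and every member with endpoint $l$ in at most $a$ hops.*

*Proof.* We use induction on $j$, for all $a$ at once. Part (A) is trivial when $r-l=1$, which covers $j=0$.

**Part (A) for $j-1$ implies part (B) for $j$.** We have
$$\binom{j+a}{a}-1=\sum_{i=0}^{a-1}\binom{j-1+a-i}{a-i}.$$
So $[l,r]$ can be cut, from left to right, into blocks $B_0,\dots,B_p$ with $p\le a-1$, where $B_i$ has length at most $\binom{j-1+a-i}{a-i}$. Consecutive blocks share an endpoint, which receives height $j$.

The intersections of the members of $F$ with $B_i$ are non-crossing. Discard those of length zero, and apply (A) to the rest with parameters $j-1$ and $a-i$. Each block is now an edge. We bound the routes as follows.

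- A member inside one block $B_i$ needs at most $2(a-i)-1$ hops.
- A member with first block $B_i$ and last block $B_{i'}$, where $i<i'$, needs at most $(a-i)+(i'-i-1)+(a-i')\le2a-1$ hops.
- A member that starts at $l$ and has last block $B_i$ needs at most $i+(a-i)=a$ hops.

**Part (B) for $j$ implies part (A) for $j$.** Let $r-l\ge2$. The interval $[l,r]$ will be an edge, so remove it from $F$. Add $[l,l+1]$, which crosses nothing. Let $[l,c]$ be the longest member starting at $l$, so that $l<c<r$.

No member has $c$ strictly inside: it would either cross $[l,c]$ or be a longer member starting at $l$. Thus every member lies in $[l,c]$ or in $[c,r]$. Give $c$ height $j$. Apply (B) to $[l,c]$ and its mirror image to $[c,r]$. ∎

The last step is where non-crossing matters. It separates the nodes that must reach $l$ quickly from those that must reach $r$ quickly.

### 3.2 Mirror Demands

Let $z_1,\dots,z_{2m}$ be real numbers. For $i\le m$, define
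$$\mathrm{in}(i)=\#\{x\in(i,m]: z_x\ge z_y\text{ for all }y\in[i,x]\},$$
$$\mathrm{out}(i)=\#\{x\in[1,i): z_x>z_y\text{ for all }y\in(x,i]\}.$$
For $i>m$, use the mirror images of these definitions.

**Lemma 3.** *For integers $k,s\ge1$, fewer than $2\binom{s+k}{k}$ indices satisfy both $\mathrm{in}(i)<k$ and $\mathrm{out}(i)<s$.*

*Proof.* Build the Cartesian tree [16] on $[m]$: its root is the rightmost maximum, and both subtrees are built recursively. The ancestors of $i$ to its right are exactly the indices counted by $\mathrm{in}(i)$. Its ancestors to the left are those counted by $\mathrm{out}(i)$.

The path from the root to $i$ therefore has $\mathrm{in}(i)$ left steps and $\mathrm{out}(i)$ right steps. The number of admissible paths is
$$\sum_{p<k}\sum_{q<s}\binom{p+q}{p}=\binom{s+k}{k}-1.$$
The right half is symmetric. ∎

**Definition 6 (Mirror Demand).** Let $m,L\ge1$ satisfy $(2m)^L\le n$. The set $[(2m)^L]$ is the *cell* of depth $0$. Each cell $Q$ of depth $t<L$ splits into equal consecutive cells $Q_1,\dots,Q_{2m}$ of depth $t+1$. For $i\le m$, the $i$-th *rung* of $Q$ is the interval from the first node of $Q_i$ to the last node of $Q_{2m+1-i}$.

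Choose $w\in[(2m)^L]$ and $t\in\{0,\dots,L-1\}$ uniformly and independently. Let $Q$ be the depth-$t$ cell containing $w$, with $w\in Q_i$. The demand $W_{m,L}$ is the distribution of the rung of $Q$ that has an endpoint in $Q_i$.

Given a network, let $z_x$ be the largest height in $Q_x$. We write $\mathrm{in}_t(w)$ and $\mathrm{out}_t(w)$ for the resulting values of $\mathrm{in}(i)$ and $\mathrm{out}(i)$.

**Lemma 4.**

*(a) $\mathrm{OPT}_{mL}(W_{m,L})=1$.*

*(b) For every network $h$ and all integers $s\ge1$ and $K\ge0$,*
$$\mathrm{Cost}(h,W_{m,L})\ge1+2\sum_{k=1}^{K}\left(1-\Pr[\mathrm{out}_t(w)\ge s]-\frac1m\binom{s+k}{k}\right).$$

*(c) For every $w$, we have $\sum_t\mathrm{out}_t(w)\le d_h(1,w)+d_h(w,n)$. If $h$ has height at most $H$, then also $\sum_t\mathrm{out}_t(w)\le H-1$.*

*Proof.* (a) The rungs are non-crossing. Give each node height $mL$ minus the number of rungs that have it strictly inside. This number is at most $m$ at each depth, and at most $m-1$ at the last depth. So the heights lie in $[mL]$.

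Let $x$ be strictly inside a rung $[u,v]$. Every rung with $u$ strictly inside also has $x$ strictly inside. The rung $[u,v]$ itself counts for $x$ but not for $u$. Hence $h_x<h_u$, and likewise $h_x<h_v$. Every rung is therefore an edge.

(b) Consider the $i$-th rung of a cell $Q$. If $x$ is counted by $\mathrm{in}(i)$ or by $\mathrm{in}(2m+1-i)$, a highest node of $Q_x$ is exposed in this rung. These nodes are distinct from each other and from the endpoints. The route therefore has at least $1+\mathrm{in}(i)+\mathrm{in}(2m+1-i)$ hops. Averaging gives
$$\mathrm{Cost}(h,W_{m,L})\ge1+2\,\mathbb E[\mathrm{in}_t(w)]\ge1+2\sum_{k=1}^K\Pr[\mathrm{in}_t(w)\ge k].$$
Given $Q$, the index $i$ is uniform on $[2m]$. Lemma 3 now gives the claim.

(c) Fix $t$, and suppose $i\le m$. For each $x$ counted by $\mathrm{out}(i)$, a highest node of $Q_x$ is exposed in $[1,w]$. If $i>m$, it is exposed in $[w,n]$ instead. Over all $t$ and $x$, these cells $Q_x$ are disjoint and do not contain $w$. This proves the first bound.

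The values $z_x$ counted by $\mathrm{out}(i)$ are distinct and exceed $z_i$. For integer heights, it follows that $\mathrm{out}_t(w)\le\max_Q h-\max_{Q_i}h$. The sum over $t$ telescopes to at most $H-1$. ∎

For $L=1$, the network in (a) consists of the path and the edges $[i,2m+1-i]$. Its maximum degree is at most $3$.

### 3.3 The Price of One Cap

**Theorem 1 (Price of Height).** *Let $\kappa$ be the least integer with $\binom{H+\kappa}{\kappa}\ge n$. Over every network there is one of height at most $H$ and stretch $2\kappa-1$. Moreover,*
$$2\kappa-1-\frac{4(H+\kappa)}{H+1}\ \le\ \rho(n,H)\ \le\ 2\kappa-1.$$
*The two bounds differ by at most $8$ when $H\ge\ln n$. For fixed $k\ge2$ and $(k!\,n)^{1/k}\le H=o(n^{1/(k-1)})$, the price tends to $2k-1$.*

*Proof.* For the upper bound, set $h_1=h_n=H$. Apply Lemma 2(B) to the edges of the given network, with $j=H$ and $a=\kappa$.

For the lower bound, take $L=1$ and $m=\lfloor n/2\rfloor$. By Lemma 4(c), every network of height at most $H$ has $\mathrm{out}_0(w)<H$. Parts (a) and (b), with $s=H$, give
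$$\rho(n,H)\ge2\kappa-1-\frac2m\sum_{i=1}^{\kappa-1}\binom{H+i}{i}.\tag{1}$$
The sum is at most
$$\binom{H+\kappa}{\kappa-1}=\frac{H+\kappa}{H+1}\binom{H+\kappa-1}{\kappa-1}.$$
By minimality of $\kappa$, the last binomial coefficient is at most $n-1\le2m$. This proves the lower bound.

If $H\ge\ln n$, then $\binom{2H+2}{H}\ge3^H\ge n$. Hence $\kappa\le H+2$, and the gap is at most $8$.

In the last regime, $\binom{H+k}{k}\ge H^k/k!\ge n$, while $\binom{H+i}{i}=o(n)$ for $i<k$. So $\kappa=k$ for large $n$, and the right side of (1) tends to $2k-1$. ∎

For $H=\lceil\ln n\rceil$, Stirling's formula gives $\kappa=(c+o(1))\ln n$, where $c=0.542\ldots$ solves $(1+c)\ln(1+c)-c\ln c=1$. This is the last row of the table in Section 1.2.

We also have $\rho(n,H)=\Theta(\kappa)$ for every cap. For $H\ge2$ the lower bound is at least $(2\kappa-11)/3$, and for $H=1$ the price is $n-1=\kappa$. We do not determine the limiting price inside the transition windows $H=\Theta(n^{1/k})$.

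### 3.4 The Price of Lowering a Cap

When the given network already has height at most $G$, we can flatten it in small pieces. The stretch does not accumulate, because each edge belongs to a single piece.

**Lemma 5.** *Let $q\ge2$ and $g,j,k\ge1$ be integers with $\binom{j+k}{k}\ge2qg$. Over every network of height at most $G$ there is one of stretch $2k-1$ and height at most*
$$(j+2)(\log_q n+G/g+1).$$

*Proof.* For an edge $I=[u,v]$ of the given network, let $|I|=v-u$. Let $\tau(I)$ be the largest height strictly inside $I$, or $0$ if there is none. If $I\subsetneq J$ are edges, an endpoint of $I$ is strictly inside $J$, so $\tau(I)<\tau(J)$. Define
$$\phi(I)=\lfloor\log_q|I|\rfloor+\lfloor\tau(I)/g\rfloor.$$
Both terms are monotone under inclusion.

We prove the following claim by induction on $i=\phi(J)$. *The interior of an edge $J$ can be given heights in $[(i+1)(j+1)]$ so that, whenever the endpoints of $J$ are higher than $(i+1)(j+1)$, every edge $I\subseteq J$ is routed in at most $2k-1$ hops.*

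Let $C$ be the set of edges $I\subseteq J$ with $\phi(I)=i$. Both terms of $\phi$ are constant on $C$. So every member has length greater than $|J|/q$, and $\tau$ takes at most $g$ values on $C$. Members with the same $\tau$ are not nested, hence have disjoint interiors. It follows that $|C|<qg$, and the set $X$ of their endpoints has fewer than $2qg$ nodes.

Now consider the maximal edges inside $J$ that are not in $C$. They have disjoint interiors and $\phi<i$. None has a node of $X$ strictly inside, since by non-crossing it would then contain a member of $C$. We assign the heights inside $J$ in three steps.

1. Apply Lemma 2(A) to the ordered set $X$ and the family $C$, with $a=k$. Add $i(j+1)+1$ to the resulting heights.
2. Treat the interiors of the maximal edges above by induction. They receive heights at most $i(j+1)$.
3. Give all remaining interior nodes height $i(j+1)+1$.

The nodes of $X$ are higher than all others, so Lemma 2 covers the edges in $C$. The endpoints of the maximal edges are higher than $i(j+1)$, so induction covers all other edges. This proves the claim.

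Finally, apply the claim to the maximal edges of the whole network. Give their endpoints height $(\max\phi+1)(j+1)+1$. ∎

**Theorem 2 (Two Caps).** *For every $\varepsilon\in(0,1/2]$ there is a constant $\mu_0$ with the following property. Let $\mu_0\log n\le H\le G\le n$, and let $\xi=\log(G/\log n)/\log(H/\log n)$. Then*
$$(1-\varepsilon)\bigl(2\lceil(1-\varepsilon)\xi\rceil-1\bigr)\ \le\ \rho(n,G,H)\ \le\ 2\lceil(1+\varepsilon)\xi\rceil-1.$$

*Proof.* Put $\lambda=G/\log n$ and $\mu=H/\log n$. Then $\lambda=\mu^\xi$, $\xi\ge1$, and $\mu_0\le\mu\le\lambda\le n/\log n$. All estimates below hold once $\mu_0$ is large enough in terms of $\varepsilon$.

**Upper bound.** Take
$$k=\lceil(1+\varepsilon)\xi\rceil,\qquad q=\lceil\lambda^{\varepsilon/2}\rceil,\qquad g=\lceil\lambda\log\lambda\rceil,\qquad j=\lceil k\mu\rceil.$$
Then $\binom{j+k}{k}\ge\mu^k\ge\lambda^{1+\varepsilon}\ge2qg$, so Lemma 5 applies. We have $j+2\le6\xi\mu$ and
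$$\log_q n+\frac Gg+1\le\left(\frac2\varepsilon+2\right)\frac{\log n}{\log\lambda}\le\frac{3\log n}{\varepsilon\,\xi\log\mu}.$$
The new network therefore has height at most
$$\frac{18H}{\varepsilon\log\mu}\le\frac H{10}.\tag{2}$$

**Lower bound.** Take $m=\lfloor\lambda\rfloor$ and $L=\lfloor\log n/\log(2m)\rfloor$. Since $2m\le n$, we have $L\ge1$ and $L\ge\log n/(4\log\lambda)$. Since $mL\le G$, Lemma 4(a) gives $\mathrm{OPT}_G(W_{m,L})=1$. By Lemma 4(c), a network of height at most $H$ satisfies
$$\mathbb E[\mathrm{out}_t(w)]\le2H/L\le8\xi\mu\log\mu.\tag{3}$$

Let $s=\lceil16\xi\mu\log\mu/\varepsilon\rceil$ and $K=\lceil(1-\varepsilon)\xi\rceil-1$. Markov's inequality gives $\Pr[\mathrm{out}_t(w)\ge s]\le\varepsilon/2$.

For $y>0$ we have $\binom{s+K}{K}y^K\le e^{y(s+K)}$. Taking $y=\xi/(s+K)$ yields
$$\binom{s+K}{K}\le e^\xi\left(\frac{18\mu\log\mu}{\varepsilon}\right)^{(1-\varepsilon)\xi}\le\lambda^{1-\varepsilon/2}\le\frac{\varepsilon m}{2}.$$
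Every summand in Lemma 4(b) is therefore at least $1-\varepsilon$. The cost is at least $(1-\varepsilon)(2K+1)$. ∎

For example, let $c>c'>1$. The price of lowering the cap from $\log^c n$ to $\log^{c'}n$ tends to $2\lceil\frac{c-1}{c'-1}\rceil-1$ whenever this fraction is not an integer. Lowering it to a large constant times $\log n$ costs $\Theta(\log\log n)$.

## 4 Continuous Refinements of a Skip List

The networks of Section 3 were fitted entirely to the given edges. Here we fix the integer parts of the heights in advance and choose only the fractional parts.

**Definition 7 (Window Refinement).** Let $\ell:[n]\to[k]$ assign *levels* to the nodes, and let $p:[n]\to(0,1)$ be a network. The *window* $I_u$ of a node $u$ is the largest interval around $u$ in which all other nodes have level below $\ell_u$. The refinement of $\ell$ by $p$ is the network
$$h_u=\ell_u+\max_{x\in I_u}p_x.$$

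Any network can be rescaled into $(0,1)$ without changing its edges.

**Lemma 6.** *For all $\ell$ and $p$, the refinement has stretch $2k-1$ over $p$.*

*Proof.* Let $[u,v]$ be an edge of $p$. For each $i\le k$, let $u_i$ and $v_i$ be the first and last nodes of $[u,v]$ with level at least $i$, if they exist. We show that no other node is exposed in $[u,v]$.

Let $x$ be another node of $[u,v]$, and let $i=\ell_x$. Then $u_i<x<v_i$. The window of $x$ lies strictly between $u_i$ and $v_i$, and hence strictly inside $[u,v]$. Therefore
$$h_x<i+\min(p_u,p_v).$$
All nodes of $[u,u_i)$ have level below $i$, so $u$ lies in the window of $u_i$. Thus $h_{u_i}\ge i+p_u>h_x$. Symmetrically $h_{v_i}>h_x$, so $x$ is not exposed.

The route has at most $2k$ nodes. ∎

**Theorem 3 (Approximation).** *Let $k\ge1$, and let $W$ be given by its $M$ nonzero entries. A network of cost at most $(2k-1)\,\mathrm{OPT}_n(W)$ can be computed in $O(n^{1+2/k}+kM)$ arithmetic operations.*

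*Proof.* We use the result of [7] that the uncapped optimum on $N$ nodes can be computed in $O(N^3)$ operations.

Let $b=\lceil n^{1/k}\rceil$, and let $\ell_u$ be the largest $i\le k$ such that $b^{i-1}$ divides $u$. By Lemma 6, it suffices to find the best network with integer parts $\ell$.

For $i<k$, the level-$i$ nodes between two consecutive multiples of $b^i$ form a *group*. These two multiples, when they lie in $[n]$, are its *borders*. The level-$k$ nodes form one more group, without borders. The groups partition $[n]$, and each has at most $b$ nodes. Write $\Gamma^+$ for a group $\Gamma$ together with its borders.

Let $x\in\Gamma\cap[u,v]$. Every node higher than $x$ belongs to $\Gamma$ or lies at or beyond a border, and the borders are higher than $x$. So $x$ is exposed in $[u,v]$ exactly when it is exposed in $[u,v]\cap\Gamma^+$, in the network on $\Gamma^+$.

By Lemma 1, the cost is therefore a constant plus a sum over groups. The term for $\Gamma$ is the cost on $\Gamma^+$ of the requests clipped to $\Gamma^+$, and it depends only on the fractional parts in $\Gamma$. Requiring the borders to be highest loses nothing, because raising an extreme node removes no edge. We can thus minimize each term with the algorithm of [7]. This takes $\sum_\Gamma O(|\Gamma|^3)=O(nb^2)$ operations.

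A request that misses $\Gamma$, or contains two borders of $\Gamma$, exposes no node of $\Gamma$ and can be ignored there. This leaves at most two groups per level for each request, and integer division finds them. Clipping therefore takes $O(kM)$ operations. ∎

## 5 Learning-Augmented Skip List Networks

We begin with a lower bound. It allows arbitrary predictions and full coordination between the nodes.

**Theorem 4 (Lower Bound).** *Fix $k\ge1$ and $\varepsilon>0$. An algorithm that is $(2k+1-\varepsilon)$-consistent and $\beta$-robust against $\mathrm{OPT}_n$ has $\beta=\Omega(n^{1/k})$.*

*Proof.* A unit demand on a single pair has optimum $1$, already at height $2$. So robustness gives $\mathbb E[d_h(u,v)]\le\beta$ for every pair, under all predictions. By Lemma 4(c),
$$\mathbb E[\mathrm{out}_t(w)]\le2\beta/L,\tag{4}$$
where the expectation now includes the algorithm's random choices.

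Take $L=1$ and $m=\lfloor n/2\rfloor$, and use predictions that achieve the consistency bound for $W_{m,1}$. Lemma 4(b) and Markov's inequality give
$$2k+1-\varepsilon\ge1+2k\left(1-\frac{2\beta}{s}-\frac1m\binom{s+k}{k}\right).$$
For large $n$, choose $s=\lfloor(\varepsilon m/4k)^{1/k}\rfloor-1$. Then $\binom{s+k}{k}\le(s+1)^k\le\varepsilon m/(4k)$. It follows that $\beta\ge\varepsilon s/(8k)$. ∎

**Algorithm 1 (TieBreak).** Let $b=n^{1/k}$. Each node $u$ receives a prediction $p_u\in(0,1)$. It independently draws a level $\ell_u\in[k]$ with $\Pr[\ell_u>i]=b^{-i}$ for $0\le i<k$. Its height is its level plus the largest prediction in its window.

**Theorem 5 (Matching Algorithm).** *TieBreak is $(2k-1)$-consistent and $(2k-1)n^{1/k}$-robust against $\mathrm{OPT}_n$. Under all predictions, its maximum degree is $O(n^{1/k}(k+\log n))$ with high probability. A join or a leave changes the heights of at most $2k$ other nodes.*

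*Proof.* For consistency, let $p$ be an optimal network and apply Lemma 6. The bound holds for every outcome of the levels.

For robustness, fix $u<v$. A node exposed under $h$ is also exposed under $\ell$. An exposed node of level $i<k$ comes before the first node of higher level, when scanning from $u$ or from $v$. A node of level at least $i$ has a higher level with probability $1/b$. So each scan meets at most $b-1$ such nodes in expectation.

The expected number of nodes of level $k$ is $nb^{-(k-1)}=b$. Hence
$$\mathbb E[d_h(u,v)]\le2(k-1)(b-1)+b-1=(2k-1)(b-1).$$
The optimum pays at least one hop per unit of demand, so robustness follows.

For the degree, scan to the right from $u+1$, and keep the largest level seen, initially $1$. Every right neighbor of $u$ has at least this level. While the running maximum is below $k$, each node that reaches it also raises it with probability $1/b$, independently of the past. At most $k-1$ raises occur.

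By Chernoff bounds, with probability $1-O(n^{-3})$ there are $O(b(k+\log n))$ such trials and $O(b+\log n)$ nodes of level $k$. A union bound over all nodes and both directions gives the degree bound.

Finally, a joining or leaving node $z$ can affect the window of $x$ only if all nodes strictly between them have level below $\ell_x$. There is at most one such $x$ per level on each side of $z$. ∎

Unlike LASLiN, TieBreak needs nodes to exchange predictions. This can be avoided at the cost of a logarithmic factor, by running LASLiN with predictions in $[H]$ for $H=\lceil kn^{1/k}\rceil$. Its random fractional parts remove no edge, so Theorem 1 makes it $(2k-1)$-consistent. As in [7], each integer height contributes $O(\log n)$ expected hops. Its robustness is therefore $O(kn^{1/k}\log n)$.

Our last theorem covers capped benchmarks. It shows that robustness $\beta$ has the same price as a height cap $\beta$. The upper bound here is for algorithms that see all predictions.

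**Theorem 6 (General Benchmarks).** *Let $\varepsilon,\mu_0,G,H$ and $\xi$ be as in Theorem 2. Against $\mathrm{OPT}_G$, the best consistency of an $H$-robust algorithm lies between*
$$(1-\varepsilon)\bigl(2\lceil(1-\varepsilon)\xi\rceil-1\bigr)\qquad\text{and}\qquad2\lceil(1+\varepsilon)\xi\rceil-1.$$

*Proof.* The lower bound of Theorem 2 used the height cap only through (3). Inequality (4) gives the same estimate for an $H$-robust algorithm.

For the upper bound, take the predictions to be heights in $[G]$. Flatten this network as in Theorem 2. By (2), the result has height $H'\le H/10$. It remains to shorten its routes without removing edges. We do so by bisection, in the manner of [14].

We mark the nodes in rounds. A *run* is a maximal interval of unmarked nodes. In round $i$, consider the highest nodes of each run. Mark the last of them at or before the run's median, and the first at or after it, when they exist. Give these one or two nodes distinct new heights from $\{-2i,-2i-1\}$.

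Each resulting run has at most half as many nodes as its parent, or a smaller maximum height. So the number of rounds is $R\le H'+\log n$.

Consider the first round in which a node strictly inside an edge is marked. Both endpoints were marked earlier, since an unmarked endpoint would be a higher node of the same run. So every edge survives.

Two nodes of equal new height are separated by a higher one. Each of the $2R$ new heights therefore occurs at most twice on a route. Every route has at most $4R\le H$ hops, whatever the predictions are. ∎

## 6 Related Work

**Skip list networks.** Skip lists are due to Pugh [15], and Avin, Salem and Schmid [2] studied them as networks. The capped and uncapped optima, the real-valued heights and LASLiN are from [7], which is the closest work to ours. The same graphs are known as horizontal visibility graphs [12], and their non-crossing structure is described in [11]. We know of no earlier bounds on the ratio between the two optima.

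**Height restrictions in search trees.** Evans and Kirkpatrick [9] and Bose and Douïeb [5] restructure a search tree to nearly minimum height with a small additive loss in depth. Theorem 1 shows that no comparable statement holds for skip list networks.

**Shortcutting a path.** Binomial trade-offs go back at least to Bentley and Saxe [3], and few-hop shortcuts of a path to Yao [17] and to Alon and Schieber [1]. Dinitz, Elkin and Solomon [8] prove trade-offs of the form $kn^{1/k}$ between the depth and the lightness of spanning trees of a line. The block sizes in Lemma 2 and the path count in Lemma 3 belong to this tradition. Grouping edges by the logarithm of their length, as in Lemma 5, is a variant of the standard heavy-path decomposition.

Bhore and Milenković [4] show that hop-diameter $t$ on a line corresponds to lightness $\Theta(tn^{2/t})$. Their graphs may have crossing edges and serve all pairs at once. A skip list network cannot have crossing edges, so it must be fitted to the network that it simulates. Lemmas 2 and 6 do this fitting.

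**Learning-augmented algorithms.** We use consistency and robustness in the sense of [13]. For dictionaries, constant consistency is compatible with logarithmic robustness [10, 18]. A predicted integer part with a random fractional part appears in the treaps of Chen et al. [6] and in LASLiN. Theorem 4 shows that, for pairwise demands and the uncapped benchmark, constant consistency forces polynomial robustness.

## References

1. N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
2. C. Avin, I. Salem, S. Schmid. Working set theorems for routing in self-adjusting skip list networks. INFOCOM, 2020.
3. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1980.
4. S. Bhore, L. Milenković. Light spanners with small hop-diameter. arXiv:2505.04536.
5. P. Bose, K. Douïeb. Should static search trees ever be unbalanced? arXiv:1006.3715.
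6. J. Chen, X. Cao, A. Stepin, L. Chen. On the power of learning-augmented search trees. arXiv:2211.09251.
7. J. Dallot, C. Caldeira, A. Pourdamghani, O. Goussevskaia, S. Schmid. A learning-augmented overlay network. arXiv:2509.11904.
8. Y. Dinitz, M. Elkin, S. Solomon. Shallow, low, and light trees, and tight lower bounds for Euclidean spanners. arXiv:0801.3581.
9. W. Evans, D. Kirkpatrick. Restructuring ordered binary trees. *J. Algorithms*, 2004.
10. C. Fu, B. G. Nguyen, J. H. Seo, R. Zesch, S. Zhou. Learning-augmented search data structures. ICLR, 2025.
11. G. Gutin, T. Mansour, S. Severini. A characterization of horizontal visibility graphs and combinatorics on words. *Physica A*, 2011.
12. B. Luque, L. Lacasa, F. Ballesteros, J. Luque. Horizontal visibility graphs: Exact results for random time series. *Phys. Rev. E*, 2009.
13. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. ICML, 2018.
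14. K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 1975.
15. W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Commun. ACM*, 1990.
16. J. Vuillemin. A unifying look at data structures. *Commun. ACM*, 1980.
17. A. C. Yao. Space-time tradeoff for answering range queries. STOC, 1982.
18. A. Zeynali, S. Kamali, M. Hajiesmaili. Robust learning-augmented dictionaries. ICML, 2024.
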